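# A SAMPLE-PATH PROOF OF THE OPTIMALITY OF NESTED PROTECTION LEVELS

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Brumelle and McGill on seat allocation for one flight leg, with independent demands, no cancellations, and fare classes that book in order of increasing fare. Each fare is replaced by a zero-one random variable whose mean is the ratio of that fare to the full fare. The substitution preserves the expected revenue of every admissible policy, and it makes the Brumelle–McGill protection levels optimal on every sample path. A single identity between minima then yields optimality over all admissible policies, concavity of the optimal expected revenue, and a formula for that revenue. The subdifferential conditions become the definition of a quantile, so they always have a solution, and an integer one when demands are integers. The conditions in terms of joint demand probabilities follow as a special case, and they are solvable when full-fare demand has a continuous distribution. The proof uses neither the Bellman equation nor a lemma on the preservation of concavity.

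---

An airline that sells one cabin at several fares must decide how many seats to withhold from early, low-fare customers for the sake of later, high-fare ones. Littlewood (1972) solved this problem for two fare classes, and Belobaba (1989) extended his rule heuristically to more. Exact solutions were given by Curry (1990) for continuous demand, by Wollmer (1992) for discrete demand, and by Brumelle and McGill (1993) for both. Li and Oum (2002) study the equivalence of the three sets of conditions.

The model rests on the following assumptions:

1. *One resource:* All classes draw on the same seats of a single leg.
2. *Independence:* The demands of the classes are independent.
3. *Booking order:* The classes book one after another, the cheapest first.
4. *Final sales:* There are no cancellations, no-shows or overbooking.
5. *No foresight:* A decision cannot depend on the demand of a class that has yet to begin booking.

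Let class $k$ have fare $f_k$ and demand $X_k$, with class 1 the most expensive. Let $p_k$ be the number of seats protected for classes $1,\dots,k$, and let $ER_k[s;p]$ be the expected revenue that these classes produce from $s$ seats. Brumelle and McGill proved that the policy $p=(p_1,p_2,\dots)$ is optimal among all admissible policies if

$$\delta_+ER_k[p_k;p]\;\le\; f_{k+1}\;\le\;\delta_-ER_k[p_k;p],\qquad k=1,2,\dots, \tag{1}$$

where $\delta_+$ and $\delta_-$ are the right and left derivatives in $s$. They also proved that (1) has an integer solution for integer demands, and that $p$ is optimal if

$$f_{k+1}=f_1\Pr[S_1>p_1,\ \dots,\ S_k>p_k],\qquad k=1,2,\dots, \tag{2}$$

where $S_k=X_1+\dots+X_k$.

The simplest earlier proof known to us is the dynamic programming argument of the textbooks (Talluri and van Ryzin 2004, Gallego and Topaloglu 2019). It shows that the Bellman recursion preserves concavity, reads off the thresholds, and unwinds a recursion for marginal values to reach (2). The same method underlies recent work on protection levels (Arlotto et al. 2026).

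The proof given here is a direct comparison. Under assumptions 1–5, and for any $p$ that satisfies (1), we construct zero-one variables $I_j$ with means $f_j/f_1$ and show the following:

1. If a class $j$ ticket pays $f_1I_j$ instead of $f_j$, no admissible policy changes its expected revenue.
2. With these payments no policy earns more than $f_1\min\{s,\ I_1X_1+\dots+I_kX_k\}$ on any sample path, and $p$ earns exactly this amount.

The three theorems of Brumelle and McGill follow in a few lines each. They are Theorems 1–3 below.

Several ingredients have precedents. Bounding a control problem path by path, after subtracting a penalty of mean zero, is the method of Rockafellar and Wets (1976) and of Brown, Smith and Sun (2010). Our penalty is linear in the decisions, as are those of Brown and Smith (2014), but it is written down without a value function. Choosing successive quantiles of a running total occurs in Robinson's (1995) Monte Carlo solution of (2) and in the inverse first-passage problem (Anulova 1980). Ekström and Janson (2016) relate the latter problem, for Brownian motion, to optimal stopping in reversed time. Alaei (2014) uses quantile thresholds with randomized ties in an online selection problem. What we have not found in earlier work is the identity of Lemma 1 and its use to prove the seat allocation theorem.

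Section 1 fixes the notation. Section 2 proves the identity, and Section 3 deduces the theorems. Section 4 compares the argument with the earlier proofs.

## 1. NOTATION AND ASSUMPTIONS

The fares satisfy $f_1>f_2>\dots>0$, and the unit of money is chosen so that

$$f_1=1.$$

The demands $X_1,X_2,\dots$ are independent, nonnegative and finite. Their distributions are otherwise arbitrary.

Suppose that $s\ge0$ seats are offered to classes $k,k-1,\dots,1$, in that order. A policy is *admissible* if its sales $u_k,\dots,u_1$ satisfy

$$0\le u_j\le X_j,\qquad u_1+\dots+u_k\le s,$$

and each $u_j$ is a measurable function of $(X_j,X_{j+1},\dots)$ and of a randomizing variable $W$ that is independent of the demands. Its revenue is $\sum_{j\le k}f_ju_j$. This definition includes every stopping rule for closing a class, whether randomized or dependent on past demand. It even allows a policy to see all of $X_j$ before selling to class $j$.

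A vector $p$ of nonnegative *protection levels*, with $p_0=0$, defines the admissible policy that sells

$$u_j=\min\{X_j,\ (s_j-p_{j-1})^+\} \tag{3}$$

when class $j$ finds $s_j$ seats unsold. Its revenue $R_k[s;p]$ depends on $p$ only through $p_1,\dots,p_{k-1}$. As in Brumelle and McGill, a left derivative at $s=0$ is taken to be $+\infty$.

## 2. THE REVENUE FUNCTION

We define indicators $I_k$ and totals $T_k=I_1X_1+\dots+I_kX_k$ recursively, starting from $T_0=0$ and $I_1=1$. The recursion runs from the highest class to the lowest, against the order of booking.

Once $T_k$ is defined, call the level $p_k$ *balanced* if

$$\Pr[T_k>p_k]\;\le\; f_{k+1}\;\le\;\Pr[T_k\ge p_k]. \tag{4}$$

In that case put $I_{k+1}=1$ if $T_k>p_k$, and $I_{k+1}=0$ if $T_k<p_k$. Settle a tie $T_k=p_k$ by a fresh coin, independent of everything else, with its bias chosen so that $EI_{k+1}=f_{k+1}$. Condition (4) says exactly that such a bias exists. If the left inequality in (4) is an equality, no coin is needed and ties give $I_{k+1}=0$.

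The construction has two properties. They also hold for $j=1$, since $T_0=p_0=0$.

**(a)** $I_j$ has mean $f_j$ and is a function of $X_1,\dots,X_{j-1}$ and the coins.

**(b)** If $I_j=0$ then $T_{j-1}\le p_{j-1}$. If $I_j=1$ then $T_{j-1}\ge p_{j-1}$.

**Lemma 1.** *Let $p_1,\dots,p_{k-1}$ be balanced. For every $s\ge0$, every admissible policy satisfies*

$$\sum_{j=1}^k I_ju_j\;\le\;\min\{s,T_k\} \tag{5}$$

*on every sample path, and the policy $p$ attains equality.*

**Proof.** The sum is at most $\sum u_j\le s$ and at most $\sum I_jX_j=T_k$. This proves (5).

We prove equality for $p$ by induction on $k$. Both sides vanish for $k=0$. Write $I,X,T,q$ for $I_k,X_k,T_{k-1},p_{k-1}$. Class $k$ buys $u=\min\{X,(s-q)^+\}$ seats and leaves $s-u$, so by the induction hypothesis it suffices to check that

$$Iu+\min\{s-u,\ T\}=\min\{s,\ T+IX\}. \tag{6}$$

If $I=0$, then $T\le q$. Either $u=0$, and (6) is trivial, or $s-u\ge q\ge T$, and both sides equal $T$.

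If $I=1$, then $T\ge q$, and the left side is $\min\{s,T+u\}$. Either $u=X$, and (6) is trivial, or $u\ge s-q$. In the latter case $T+X\ge T+u\ge s$, and both sides equal $s$. ∎

**Corollary 1.** *Let $p_1,\dots,p_{k-1}$ be balanced. For every $s\ge0$ and every admissible policy,*

$$E\sum_{j=1}^k f_ju_j\;\le\;E\min\{s,T_k\}\;=\;ER_k[s;p]. \tag{7}$$

**Proof.** The sale $u_j$ is determined by $X_j,X_{j+1},\dots$ and $W$. By (a), the indicator $I_j$ is determined by $X_1,\dots,X_{j-1}$ and the coins. The two are therefore independent, and $E[I_ju_j]=f_jEu_j$. Now take expectations in Lemma 1. ∎

### 2.1. Marginal Values as Tail Probabilities

**Lemma 2.** *Let $p_1,\dots,p_{k-1}$ be balanced. Then $p_k$ is balanced if and only if it satisfies the $k$th condition in (1).*

**Proof.** By (7), $ER_k[s;p]=\int_0^s\Pr[T_k>t]\,dt$. Its right derivative is $\Pr[T_k>s]$, and for $s>0$ its left derivative is $\Pr[T_k\ge s]$. Thus (1) and (4) are the same inequalities when $p_k>0$. When $p_k=0$, their left inequalities agree and their right inequalities hold automatically. ∎

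It follows by induction that $p$ satisfies the first $k$ conditions in (1) if and only if $p_1,\dots,p_k$ are balanced.

## 3. OPTIMAL PROTECTION LEVELS

**Theorem 1.** *Let $p$ satisfy the first $k-1$ conditions in (1). Then, for every $s\ge0$, the policy $p$ maximizes the expected revenue from classes $k,\dots,1$ over all admissible policies. The maximum is $E\min\{s,T_k\}$. Both $ER_k[s;p]$ and $E\{R_k[s;p]\mid X_k\}$ are concave in $s$.*

**Proof.** The levels $p_1,\dots,p_{k-1}$ are balanced by Lemma 2, so (7) gives the optimality of $p$ and the value of the maximum. That value is an average of concave functions of $s$. The hypothesis does not involve $X_k$, so we may replace $X_k$ by any constant. By independence, this gives the conditional assertion. ∎

**Theorem 2.** *The conditions (1) always have a solution. If the demands are integer-valued, they have an integer solution.*

**Proof.** Given balanced $p_1,\dots,p_{k-1}$, let

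$$p_k=\min\{t\ge0:\ \Pr[T_k>t]\le f_{k+1}\}. \tag{8}$$

The minimum exists because the tail probability is right-continuous and tends to zero. The left inequality in (4) holds by definition. The right one is trivial if $p_k=0$, and otherwise follows on letting $t$ increase to $p_k$. Thus $p_k$ is balanced, and Lemma 2 applies.

For integer demands $T_k$ is an integer. Its tail probability is then constant on each interval $[m,m+1)$ with $m$ an integer, so $p_k$ is an integer. ∎

If the capacity is also an integer, the resulting policy (3) sells only whole seats.

### 3.1. Optimality During Booking, and a Converse

Theorem 1 applies at every moment of the booking process. Suppose that class $k$ is open and part of its demand has been seen. Conditional on this history, the remaining class $k$ demand is still independent of $X_1,\dots,X_{k-1}$. Since the hypothesis of the theorem does not involve the distribution of $X_k$, it is optimal to keep selling exactly as long as more than $p_{k-1}$ seats remain. No separate appeal to the theory of optimal stopping is required.

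The conditions (1) need not be necessary for one fixed capacity, because all levels above that capacity have the same effect. They are necessary in the following sense.

**Corollary 2.** *Suppose that no demand is almost surely zero. If $p$ is optimal for every $k$ and every real $s\ge0$, then $p$ satisfies (1).*

**Proof.** Suppose not, and let $p_k$ be the first level that is not balanced. The function $g(y)=E\min\{y,T_k\}-f_{k+1}y$ is concave on $y\ge0$, and its maximizers are the balanced values of the $k$th level. Let $q$ be the least of them.

Offer $s=\max\{p_k,q\}$ seats to classes $k+1,\dots,1$, keeping $p_1,\dots,p_{k-1}$ fixed. If class $k+1$ leaves $Y$ seats, then (7) and independence show that the expected revenue is $f_{k+1}s+Eg(Y)$. The larger of the levels $p_k$ and $q$ gives $Y=s$. The smaller gives $Y=s$ when $X_{k+1}=0$, and $\min\{p_k,q\}\le Y<s$ otherwise.

If $p_k>q$, concavity and $g(q)>g(p_k)$ give $g(y)>g(p_k)$ on $[q,p_k)$. If $p_k<q$, then $g(y)<g(q)$ on $[p_k,q)$. In both cases $q$ is strictly better than $p_k$, a contradiction. ∎

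### 3.2. The Conditions in Terms of Demand Probabilities

Let $A_k$ be the event $\{S_1>p_1,\dots,S_k>p_k\}$, and let $A_0$ be the sure event. Then (2) reads $\Pr[A_k]=f_{k+1}$.

**Theorem 3.** *If $p$ satisfies (2), then it satisfies (1) and is optimal. The equations (2) have a solution if $X_1$ has a continuous distribution function, and in particular if the joint distribution function of the demands is continuous.*

**Proof.** For $k\ge2$ we have $p_k>p_{k-1}$, since otherwise $A_k=A_{k-1}$ and $f_{k+1}=f_k$. We show by induction that

$$\{T_k>p_k\}=A_k,\qquad\text{and}\qquad T_k=S_k\ \text{ on } A_k. \tag{9}$$

This is clear for $k=1$. If it holds for $k-1$, then (2) shows that $p_{k-1}$ is balanced and that $I_k$ is the indicator of $A_{k-1}$. Hence $T_k=S_k$ on $A_{k-1}$, while $T_k=T_{k-1}\le p_{k-1}<p_k$ off $A_{k-1}$. This proves (9). Every level is therefore balanced, and Lemma 2 and Theorem 1 apply.

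If $X_1$ has no atoms, then by independence neither has $S_k$. Suppose that $p_1,\dots,p_{k-1}$ solve the first $k-1$ equations. The function $t\mapsto\Pr[A_{k-1}\cap\{S_k>t\}]$ is continuous, equals $f_k$ at $t=0$, and tends to zero. It therefore takes the value $f_{k+1}$ at some point $p_k$. ∎

### 3.3. Interpretation of the Revenue Formula

Under (2), let $N$ be the first index $j$ with $S_j\le p_j$, or $\infty$ if there is none. Then $I_j=1$ exactly when $N\ge j$, and (7) becomes

$$ER_k[s;p]=E\min\{s,\ S_{\min(N,k)}\},\qquad \Pr[N\ge j]=f_j. \tag{10}$$

In words, the airline does as well as if classes $1,\dots,N$ paid full fare, the others paid nothing, and it knew $N$ in advance. For $s\ge p_{k-1}$, the right derivative of (10) is the marginal value formula in Corollary 2 of Brumelle and McGill. Here that formula is a consequence of the proof rather than a step in it.

The coins extend this picture to cases in which (2) has no solution. For example, let $X_1$ and $X_2$ each equal 0 or 1 with equal probability, and let $f_2=3/4$. Then $p_1=0$, and the tie $X_1=0$ is settled by a fair coin. With one seat, (7) gives $\Pr[T_2\ge1]=\frac12+\frac18=\frac58$. Direct calculation gives $\frac12\cdot\frac34+\frac12\cdot\frac12=\frac58$.

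## 4. COMPARISON WITH THE EARLIER PROOFS

Table I lists the tasks that a proof of the full theorem must perform.

**Table I.** Steps in the Dynamic Programming Proofs and in the Present Proof

| Task | Dynamic programming proofs | Present proof |
|---|---|---|
| Comparison with all admissible policies | Bellman equation and its verification, or monotone stopping theory | Inequality (5) and independence |
| Optimality of the thresholds | Maximization of a concave function at each stage | Identity (6) |
| Concavity | An inductive lemma that must precede optimality | Read off from (7), and not used for optimality |
| Marginal values | A recursion for derivatives or differences | Tail probabilities of $T_k$ |
| Integer levels | A separate discrete treatment, or induction on piecewise linearity | A quantile of an integer variable |
| Conditions (2) | Unwinding the marginal value recursion | The case without coins, (9) |

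**Remarks**

a. If one wants only the existence of optimal thresholds for integer demand, the dynamic programming proof is also short. The saving is greatest for the full theorem, where (7) serves all six tasks at once and for all demand distributions. The cost is the introduction of the variables $I_j$.

b. The proofs of Theorems 1 and 2 use only $0<f_j\le1$. For finitely many classes with positive fares in any order, scale the largest fare to 1 and let $I_1$ be a coin with mean $f_1$. Properties (a) and (b) still hold, and so do both theorems. This is the setting of Robinson (1995).

## 5. SUMMARY

For a single leg with independent demands, no cancellations and low fares booking first, the fares can be replaced by indicators built from the demands that arrive later. No admissible policy can exploit these indicators, so expected revenues are unchanged. Protection levels placed at the quantiles (4) collect the largest possible payment on every sample path. The optimality conditions of Brumelle and McGill, the existence of integer optimal levels for integer demands, and optimality over all admissible policies all follow from this observation.

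## REFERENCES

ALAEI, S. 2014. Bayesian Combinatorial Auctions: Expanding Single Buyer Mechanisms to Many Buyers. *SIAM J. Comput.* **43,** 930–972.

ANULOVA, S. V. 1980. On Markov Stopping Times With a Given Distribution for a Wiener Process. *Theory Probab. Appl.* **25,** 362–366.

ARLOTTO, A., Y. LIANG, M. LIU AND Y. WEI. 2026. Online Selection With Disappearing Types: Protection Levels and Constant Optimality Gaps. arXiv:2611.41294.

BELOBABA, P. P. 1989. Application of a Probabilistic Decision Model to Airline Seat Inventory Control. *Opns. Res.* **37,** 183–197.

BROWN, D. B., AND J. E. SMITH. 2014. Information Relaxations, Duality, and Convex Stochastic Dynamic Programs. *Opns. Res.* **62,** 1394–1415.

BROWN, D. B., J. E. SMITH AND P. SUN. 2010. Information Relaxations and Duality in Stochastic Dynamic Programs. *Opns. Res.* **58,** 785–801.

BRUMELLE, S. L., AND J. I. MCGILL. 1993. Airline Seat Allocation With Multiple Nested Fare Classes. *Opns. Res.* **41,** 127–137.

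CURRY, R. E. 1990. Optimal Airline Seat Allocation With Fare Classes Nested by Origins and Destinations. *Trans. Sci.* **24,** 193–204.

EKSTRÖM, E., AND S. JANSON. 2016. The Inverse First-Passage Problem and Optimal Stopping. *Ann. Appl. Probab.* **26,** 3154–3177. arXiv:1508.07827.

GALLEGO, G., AND H. TOPALOGLU. 2019. *Revenue Management and Pricing Analytics.* Springer, New York.

LI, M. Z. F., AND T. H. OUM. 2002. A Note on the Single Leg, Multifare Seat Allocation Problem. *Trans. Sci.* **36,** 349–353.

LITTLEWOOD, K. 1972. Forecasting and Control of Passenger Bookings. In *Proceedings 12th AGIFORS Symposium*, 95–117.

ROBINSON, L. W. 1995. Optimal and Approximate Control Policies for Airline Booking With Sequential Nonmonotonic Fare Classes. *Opns. Res.* **43,** 252–263.

ROCKAFELLAR, R. T., AND R. J.-B. WETS. 1976. Nonanticipativity and $L^1$-Martingales in Stochastic Optimization Problems. *Math. Prog. Study* **6,** 170–187.

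TALLURI, K. T., AND G. J. VAN RYZIN. 2004. *The Theory and Practice of Revenue Management.* Kluwer, Boston.

WOLLMER, R. D. 1992. An Airline Seat Management Model for a Single Leg Route When Lower Fare Classes Book First. *Opns. Res.* **40,** 26–37.
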